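\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eu}{\mathrm{e}}

\title{Short Proofs for Partial-Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial-adaptive policy selects items in batches and learns their states only when a batch is closed. Tang and Yuan gave two such policies for maximizing a non-negative, possibly non-monotone, adaptive submodular function. With degree of adaptivity $\alpha$, their approximation ratios against the best fully adaptive policy are $\alpha/\eu$ under a cardinality constraint and $1/(6+4/\alpha)$ under a knapsack constraint. We derive both guarantees from one elementary lemma on sums of single-item marginals. The cardinality theorem then takes two inequalities and a telescoping sum, and the same inequalities improve its ratio to $\alpha\eu^{-(1+\alpha)/2}$. The knapsack theorem needs no auxiliary algorithm, fractional solution or sampling lemma. The proofs use no outside results.
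\end{abstract}

\section{Introduction}
In many sequential decision problems, selecting an item reveals its state, and this information guides later selections. Waiting for each observation is slow, so one would like to select several items at a time without losing much utility. \citet{TY} showed how to do this when the utility is adaptive submodular but not necessarily monotone. Their policies extend a batch as long as the available gain is at least a fraction $\alpha$ of what it was when the batch was opened. They prove one main theorem for a cardinality constraint and one for a knapsack constraint.

We give simpler proofs of both. The common tool is Lemma~\ref{lem:main}, which says that a sum of single-item marginals bounds what a policy can gain, and that in expectation no such sum is below minus the current utility. The second statement holds even if the items are chosen with knowledge of all states. Our contributions are as follows.

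\begin{itemize}
\item For a cardinality constraint, we prove the ratio $\alpha/\eu$ by using each half of Lemma~\ref{lem:main} once. The original proof uses two lemmas of its own, one lemma each from \citet{GKK} and \citet{Ta}, and an induction on a closed formula. Lemma~\ref{lem:main} takes the place of the four lemmas, and we never condition the value of a policy on a partly observed solution. The two recurrences that we reach are the classical ones for random greedy; the saving is in how they are derived and solved.
\item For a knapsack constraint, we prove the ratio $1/(6+4/\alpha)$ by a different argument. We ask of each item whether the policy would select it if it were put in the sample. This removes the deferred-coin version of the algorithm, the fractional knapsack solution and the distributions over runs. One symmetry argument, applied twice, both pays for the unsampled items and bounds the loss from non-monotonicity.
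\end{itemize}

Our Theorems 1--3 are Theorems 1--3 of \citet{TY}. We do not revisit their bound on the number of batches, which requires further assumptions.

\section{Related Work}
\citet{GK} introduced adaptive submodularity. \citet{BFNS} introduced random greedy and proved its ratio $1/\eu$ by tracking the value of the solution and of its union with an optimum. We track the same two quantities. \citet{GKK} extended the result to functions that are both adaptive and pointwise submodular, and \citet{Ta} removed the pointwise assumption. Bounding the union one step at a time, as we do in \eqref{eq:b}, is an idea found in \citet{SY} and \citet{Ta}. The later analysis of \citet{TYm} follows the scheme of \citet{Ta}.

For knapsack constraints, the fully adaptive sampling policy is due to \citet{AFLLR}, and \citet{Tb} analyzed it without pointwise submodularity. Charging rejected items to accepted ones through their coins goes back at least to \citet{FHK}. Asking whether greedy would take an item that is added to its sample is a device used by \citet{BENW} for distributed algorithms.

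Both halves of Lemma~\ref{lem:main} have precedents. Part (a) is the standard argument of \citet{GK}; see also \citet[Lemma~1]{GKK}. The argument for part (b) occurs inside the analysis of the linear-time policy of \citet{Ta}. Our observation is that (b), once stated for arbitrary random sets, handles every effect of non-monotonicity in both theorems.

\section{Preliminaries and Problem Formulation}
\subsection{Items and States}
Let $E$ be a finite set of items and $O$ a set of states. A random realization $\Phi:E\to O$ is drawn from a known discrete prior, under which states may be dependent. A partial realization $\psi$ assigns states to a set $\dom(\psi)\subseteq E$, and $\Phi\sim\psi$ means that $\Phi$ extends $\psi$. We consider only realizations of positive probability. Selecting $S\subseteq E$ yields a utility $f(S,\Phi)\ge0$ of finite expectation.

\subsection{Policies and Problem Formulation}
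A policy selects items one at a time, and may at any moment observe the states of items that it has selected. Its decisions depend only on its observations and on coins independent of $\Phi$. Its \emph{output} is the random set of selected items. For a random set $A$, write
\[
F(A)=\Ex[f(A,\Phi)].
\]
The goal is to maximize $F(A)$ over policy outputs $A$ that always satisfy $|A|\le k$, or that always satisfy $c(A)=\sum_{e\in A}c(e)\le B$. As usual, $0<c(e)\le B$ for every item. In either problem, $S^*$ is the output of an optimal fully adaptive policy, run on the same $\Phi$ with its own coins, and $\OPT=F(S^*)$.

\subsection{Adaptive Submodularity and Adaptive Monotonicity}
\begin{definition}[Marginal Utility]
For $\dom(\psi)\subseteq S$, let
\[
\Delta(e\mid S,\psi)=\Ex[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\Phi\sim\psi].
\]
Let $\Delta(e\mid S)=\Delta(e\mid S,\Phi|_S)$ be the marginal when all of $S$ is observed. It is a random variable, and it is zero for $e\in S$. For random sets $X$ and $A$, let
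\[
\sigma(X\mid A)=\Ex\sum_{e\in X}\Delta(e\mid A).
\]
\end{definition}

\begin{definition}[Adaptive Submodularity and Adaptive Monotonicity]
The function $f$ is \emph{adaptive submodular} if, in every realization,
\begin{equation}\label{eq:sub}
\Delta(e\mid T)\ge\Delta(e\mid S)\qquad\text{whenever }T\subseteq S\text{ and }e\notin S.
\end{equation}
It is \emph{adaptive monotone} if $\Delta(e\mid S)\ge0$ always holds.
\end{definition}

We assume \eqref{eq:sub} throughout. We first express the utility of a policy as a sum of marginals. Fix the coins, and suppose that the policy has selected $S$, has observed $\psi$, and now selects $e$. This history occurs exactly when $\Phi\sim\psi$, so the conditional expected gain of the selection is $\Delta(e\mid S,\psi)$. For an output $A$, let $A_e$ and $\psi_e$ be what was selected and observed before $e$. Summing the gains gives
\begin{equation}\label{eq:chain}
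F(A)-F(\emptyset)=\Ex\sum_{e\in A}\Delta(e\mid A_e,\psi_e).
\end{equation}
If $A$ and $A'$ are policy outputs, so is $A\cup A'$: run the first policy, then simulate the second from its start, skipping repeated items. We may let this combined policy observe every state at once. Applying \eqref{eq:chain} to it and to its first part, and subtracting, gives
\begin{equation}\label{eq:union}
F(A\cup A')-F(A)=\Ex\sum_{e\in A'}\Delta(e\mid A\cup A'_e).
\end{equation}

\begin{lemma}\label{lem:main}
Let $A$ be a policy output.
\begin{itemize}
\item[\textup{(a)}] For every policy output $A'$, we have $\sigma(A'\mid A)\ge F(A\cup A')-F(A)$.
\item[\textup{(b)}] For every random set $X$, however it depends on $\Phi$ and the coins, $\sigma(X\mid A)\ge-F(A)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each term of \eqref{eq:union} is at most $\Delta(e\mid A)$. This is \eqref{eq:sub} if $e\notin A$, and both are zero if $e\in A$.

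(b) The sum is smallest when $X$ is $N=\{e:\Delta(e\mid A)<0\}$. A policy can select $A$, observe it, and then select $N$. So (a), with $A'=A\cup N$, gives $\sigma(N\mid A)\ge F(A\cup N)-F(A)\ge-F(A)$.
\end{proof}

\section{Cardinality Constraint}
\subsection{Algorithm Design}
We recall the Partial-Adaptive Greedy Policy $\pi^p$ of \citet{TY}, with degree of adaptivity $\alpha\in[0,1]$. Enlarge $E$ by $2k-1$ dummy items, which have fixed states and are ignored by $f$. Let $M(S,\psi)$ consist of $k$ items with the largest values of $\Delta(e\mid S,\psi)$, and let $m(S,\psi)$ be the sum of these values. Because of the dummies, $m(S,\psi)$ is non-negative and is the largest such sum over sets of \emph{at most} $k$ items.

The policy starts with $S=\emptyset$ and $\psi=\emptyset$, and repeats the following steps $k$ times.
\begin{enumerate}
\item If $m(S,\psi)<\alpha\,m(\dom(\psi),\psi)$, close the batch: observe all of $S$ and set $\psi=\Phi|_S$.
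\item Draw an item uniformly from $M(S,\psi)$ and add it to $S$.
\end{enumerate}
Closing a batch makes $\dom(\psi)=S$, so at every draw
\begin{equation}\label{eq:rule}
m(S,\psi)\ge\alpha\,m(\dom(\psi),\psi).
\end{equation}

\subsection{Performance Analysis}
\begin{theorem}\label{thm:card}
If $f$ is non-negative and adaptive submodular, the expected utility of $\pi^p$ is at least $(\alpha/\eu)\,\OPT$.
\end{theorem}
\begin{proof}
Let $S_t$ be the solution after $t$ draws, and let $\psi_t$ and $M_t=M(S_t,\psi_t)$ be the observation and the set used for the next draw. Put
\[
a_t=F(S_t),\qquad b_t=F(S^*\cup S_t),\qquad q=1-1/k.
\]
Given $\Phi$, $S^*$ and the earlier draws, the next draw is uniform on $M_t$. By \eqref{eq:union} and Lemma~\ref{lem:main}(b),
\begin{equation}\label{eq:b}
k(b_{t+1}-b_t)=\sigma(M_t\mid S^*\cup S_t)\ge-b_t,
\end{equation}
so $b_t\ge q^t\,\OPT$. The set $S^*\setminus S_t$ has at most $k$ items and $\dom(\psi_t)\subseteq S_t$, so \eqref{eq:sub} gives $m(\dom(\psi_t),\psi_t)\ge\sum_{e\in S^*\setminus S_t}\Delta(e\mid S_t)$. By \eqref{eq:chain}, \eqref{eq:rule} and Lemma~\ref{lem:main}(a),
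\begin{equation}\label{eq:a}
k(a_{t+1}-a_t)=\Ex[m(S_t,\psi_t)]\ge\alpha\,\sigma(S^*\mid S_t)\ge\alpha(b_t-a_t).
\end{equation}
Since $\alpha a_t\le a_t$, we get $a_{t+1}-qa_t\ge(\alpha/k)\,q^t\,\OPT$. Therefore, with $0^0=1$,
\[
a_k\ge a_k-q^ka_0=\sum_{t=0}^{k-1}q^{k-1-t}(a_{t+1}-qa_t)\ge\alpha q^{k-1}\,\OPT\ge\frac{\alpha}{\eu}\,\OPT.\qedhere
\]
\end{proof}

\emph{Remark:} If we keep the term $\alpha a_t$ in \eqref{eq:a}, the same summation gives
\[
a_k\ge\frac{\alpha}{k}\sum_{t=0}^{k-1}\Bigl(1-\frac{\alpha}{k}\Bigr)^{k-1-t}q^t\,\OPT\ge\alpha\,\eu^{-(1+\alpha)/2}\,\OPT.
\]
The last step uses the AM--GM inequality and $(1-x/k)^{k-1}\ge\eu^{-x}$ for $x\in[0,1]$. This ratio exceeds $\alpha/\eu$ for $0<\alpha<1$.

\begin{theorem}\label{thm:mono}
If $f$ is also adaptive monotone, the expected utility of $\pi^p$ is at least $(1-\eu^{-\alpha})\,\OPT$.
\end{theorem}
\begin{proof}
Now \eqref{eq:union} gives $b_t\ge\OPT$, so \eqref{eq:a} gives $\OPT-a_{t+1}\le(1-\alpha/k)(\OPT-a_t)$. Hence $\OPT-a_k\le\eu^{-\alpha}\,\OPT$.
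\end{proof}

\section{Knapsack Constraint}
\subsection{Algorithm Design}
We recall the Partial-Adaptive Density-Greedy Policy $\pi^k$ of \citet{TY}, with $\alpha\in(0,1]$. It draws a sample $R\subseteq E$ by tossing an independent fair coin for each item. Given the current solution $S$ and observation $\psi$, the \emph{density} of $e$ is $\Delta(e\mid S,\psi)/c(e)$. Ties are broken by a fixed order of $E$. The policy starts with $S$, $\psi$ and the current batch empty, and repeats the following steps while $R\setminus S\ne\emptyset$.
\begin{enumerate}
\item If the batch is non-empty, let $\rho$ be the density that its first item had when selected. If every item of $R\setminus S$ now has density below $\alpha\rho$, set $\psi=\Phi|_S$ and open an empty batch.
\item The \emph{candidate} is the densest item of $R\setminus S$. Stop if its density is not positive or if adding it would exceed the budget. Otherwise add it to $S$ and to the batch.\footnote{We apply the sign test to the very first item too. The pseudocode of \citet{TY} omits it there, but their analysis takes the gains to be positive.}
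\end{enumerate}
Let $o$ be an item maximizing $F(\{o\})$, and write $f(o)=F(\{o\})$. The final policy selects only $o$ with probability $\frac{1/\alpha}{3+2/\alpha}$, and runs $\pi^k$ with probability $\frac{3+1/\alpha}{3+2/\alpha}$.

\subsection{Performance Analysis}
From now on, $S$ is the output of $\pi^k$. For an item $e$, the \emph{$e$-run} is the run of $\pi^k$ with the same $\Phi$ and with sample $R\cup\{e\}$. We use one property of these runs.
\begin{quote}
$(*)$ As long as the $e$-run selects items other than $e$, the actual run makes the same selections with the same observations.
\end{quote}
Indeed, suppose that the runs agree so far and that the $e$-run next selects $g\ne e$. If the $e$-run first opens a new batch, so does the actual run, whose sample is no larger. Otherwise the batch is empty or $g\in R$ has density at least $\alpha\rho$, so the actual run opens no batch either. In both cases it selects $g$.

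Call $e$ \emph{wanted} if the $e$-run selects it. In that case let $S_e$ be the set that the $e$-run selects before $e$; by $(*)$, $S_e\subseteq S$. The wanted items in $R$ form exactly $S$. Let $C$ be the set of wanted items outside $R$, and let $U$ be the set of unwanted items. We prove one lemma for each of these two sets.

\begin{lemma}\label{lem:C}
For both $A=\emptyset$ and $A=S^*$, we have $\sigma(C\mid A\cup S)\le F(A\cup S)-F(A)$.
\end{lemma}
\begin{proof}
Let $Y_e=\Delta(e\mid A\cup S_e)$ if $e$ is wanted, and $Y_e=0$ otherwise. This variable is determined by $\Phi$, $A$ and $R\setminus\{e\}$, so it is independent of the fair coin of $e$. Hence
\[
\sigma(C\mid A\cup S)\le\Ex\sum_{e\notin R}Y_e=\Ex\sum_{e\in R}Y_e=F(A\cup S)-F(A).
\]
The inequality is \eqref{eq:sub}, with items of $A$ contributing zero to both sides. The last equality is \eqref{eq:union}.
\end{proof}

\begin{lemma}\label{lem:U}
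We have $\sigma(S^*\cap U\mid S)\le(F(S)+f(o))/\alpha$.
\end{lemma}
\begin{proof}
Let $G=\sum_{e\in S}\Delta(e\mid S_e,\psi_e)$ be the total of the marginals computed for the selected items. Its terms are positive, and $\Ex[G]\le F(S)$ by \eqref{eq:chain}. Since $c(S^*)\le B$, it suffices to show that for every $u\in U$ the ratio $r=\Delta(u\mid S)/c(u)$ satisfies
\[
\alpha rB\le G+f(o).
\]
We may assume $r>0$. Throughout the $u$-run, $u$ remains available, and by $(*)$ the solution is a subset of $S$. Whenever the batch is empty the solution is fully observed, so $u$ has density at least $r$ by \eqref{eq:sub}. Thus the first candidate of each batch has density at least $r$, and by Step~1 every candidate has density at least $\alpha r$.

The $u$-run can therefore end only at a candidate $z$ that exceeds the budget. Its candidates, including $z$, cost more than $B$ in total, so their marginals add up to at least $\alpha rB$. By $(*)$, those before $z$ contribute at most $G$. The marginal of $z$ is an average of fully observed marginals, each at most $\Delta(z\mid\emptyset)\le f(o)$ by \eqref{eq:sub}.
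\end{proof}

\begin{theorem}\label{thm:knap}
If $f$ is non-negative and adaptive submodular, the expected utility of the final policy is at least $\OPT/(6+4/\alpha)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:C} with $A=S^*$, followed by Lemma~\ref{lem:main}(b), gives
\[
\OPT\le F(S^*\cup S)-\sigma(C\mid S^*\cup S)\le2F(S^*\cup S).
\]
Every item of $S^*\setminus S$ lies in $C$ or in $U$. So Lemma~\ref{lem:main}(a) gives
\begin{align*}
F(S^*\cup S)&\le F(S)+\sigma(C\mid S)-\sigma(C\setminus S^*\mid S)+\sigma(S^*\cap U\mid S)\\
&\le F(S)+F(S)+F(S)+\frac{F(S)+f(o)}{\alpha},
\end{align*}
where the three sums are bounded, in order, by Lemma~\ref{lem:C} with $A=\emptyset$, Lemma~\ref{lem:main}(b) and Lemma~\ref{lem:U}. Hence $(3+1/\alpha)F(S)+f(o)/\alpha\ge\OPT/2$. Dividing by $3+2/\alpha$ proves the theorem.
\end{proof}

\emph{Remark:} This route avoids two delicate steps in \citet{TY}. First, their deferred-coin algorithm can be stopped by an unsampled item that exceeds the budget, so its output need not have the same distribution as that of $\pi^k$. We analyze $\pi^k$ itself. Second, the proof of their Lemma~3 discards terms $\Delta(e\mid S_e)$ as if they were non-negative, although inside a batch only their conditional means are known to be positive. Here the discarded part is $\sigma(C\setminus S^*\mid S)$, which Lemma~\ref{lem:main}(b) controls whatever its sign.

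\section{Conclusion}
Both main theorems of \citet{TY} follow from Lemma~\ref{lem:main} and a direct inspection of the policies. In each proof we evaluate the policy's selections twice, once alone and once on top of the optimal output. Lemma~\ref{lem:main}(a) compares their gain with the optimum, and Lemma~\ref{lem:main}(b) limits the harm that they can do to it. Batching costs a factor $\alpha$ in one inequality of each proof.

\end{document}
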